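# Mixing Time Limits of Gibbs Sampling for Bayesian Nonparametric Regression of Panel Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper bounds the mixing time of the Gibbs sampler of Xiong, Fu, and Ray for conditional tensor factorizations. The numbers of categories are fixed, the Dirichlet hyperparameters take their published values, and the data length $T$ grows. Mixing is measured from the worst start and modulo label switching. For a binary response, $q$ binary predictors, and a Pitman–Yor truncation level $L>2^q$, the worst-case mixing time is polynomial in $T$, but its degree is of order $2^q$ for large $q$. For $q=7$ and $L=100$, the setting of their simulation, it is exponential in $T$. Both lower bounds hold for correctly specified processes with positive transition probabilities. When $L$ exceeds the number of predictor combinations, the mixing time is determined up to polynomial factors for every data set, and the numbers of categories that guarantee polynomial mixing are characterized. For such $L$, two nonbinary predictors suffice to produce an open set of true models on which a run started from the prior, with nonvanishing probability, gives wrong estimates for exponentially many sweeps.**

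***Index Terms*— Conditional tensor factorization, Gibbs sampling, mixing time, panel data, Pitman–Yor process.**

## I. Introduction

CONDITIONAL tensor factorization expresses the law of a categorical response through soft clusters of its predictors. It was introduced by Yang and Dunson [2]. Sarkar and Dunson [3] adapted it to Markov chains and added a prior that ties entries of the core tensor together. Xiong, Fu, and Ray [1] extended this model to panel data and studied its posterior consistency. Their estimates and classification decisions are computed by a Gibbs sampler [1, Algorithm 1]. A large-sample guarantee for the posterior transfers to these outputs only if the sampler converges in the available time. No bound on that time appears to have been published.

The closest results concern other latent variable models. Tosh and Dasgupta [4] proved lower bounds modulo label switching for Gaussian mixtures. Jonasson [5] proved polynomial mixing for latent Dirichlet allocation on a particular corpus with two documents, two words, and two topics. Jonasson and Magnusson [6] related mixing in that model to the modes of a limiting landscape. The principle that energy barriers govern relaxation times is classical [7]. Disconnected and rigid sets of nonnegative matrix factorizations were studied in [8]–[10]. None of these works treats a tied core, which is the source of the first two results below.

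Let $N$ be the number of predictor combinations and $L$ the truncation level. With the Dirichlet hyperparameters of [1], the contributions are as follows.

1) For binary variables and $L>N$, the worst-case mixing time is polynomial in $T$, of degree between $(1/4-o(1))N$ and $(10+o(1))N$ as $N\to\infty$ (Corollary 9).
2) For binary variables and $N/2+\lceil\sqrt{N/2}\rceil\le L\le N-7$, mixing can take exponential time although the truncated model contains the truth (Theorem 5).
3) For $L>N$, the mixing time is the exponential of a likelihood barrier, up to polynomial factors (Theorem 7). This yields a necessary and sufficient condition for polynomial mixing on all data sets, and open sets of true models on which the computed estimates can be wrong (Theorem 8).

Section II describes the sampler and proves two lemmas. Section III constructs the binary example. Section IV proves the barrier formula, and Section V derives the classification. Section VI closes with open problems.

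## II. Model and Sampler

### A. Conditional Tensor Factorization

The data are $\{y_t,z_t\}_{t=1}^T$ with $T\ge2$. The response has $C_0\ge2$ categories, and predictor $j\in\{1,\dots,q\}$ has $C_j\ge2$. The list $(C_0;C_1,\dots,C_q)$ is called the *format*, and $N=\prod_{j\ge1}C_j$. A *factorization* $\eta=(\tilde\lambda,\omega)$ defines

$$p_\eta(s,y|z)=\tilde\lambda_s(y)\prod_{j=1}^q\omega^{(j)}_{s_j}(z_j),\qquad P_\eta(y|z)=\sum_s p_\eta(s,y|z). \tag{1}$$

Each $\omega^{(j)}$ is a $C_j\times C_j$ stochastic matrix, and the core $\tilde\lambda$ has one probability vector for each of the $N$ cells $s$. The set $\Theta$ of factorizations is a product of simplices, of dimension

$$d=(C_0-1)N+\sum_{j=1}^qC_j(C_j-1).$$

The prior $\Pi_0$ is that of [1]. Predictor $j$ has $k_j\le C_j$ latent classes, with probability proportional to $e^{-\mu_jk_j}$. The rows of $\omega^{(j)}$ are independent $\mathbf{Dir}(1/C_j)$ vectors on these classes. The atoms $\lambda_1,\dots,\lambda_L$ are independent and uniform on the simplex. The labels $\phi_s$ are drawn independently from truncated Pitman–Yor weights $\pi$, and $\tilde\lambda_s=\lambda_{\phi_s}$. The $\mu_j$ and the Pitman–Yor parameters are arbitrary but fixed. When $k_j<C_j$, a point of $\Theta$ is obtained by padding $\omega^{(j)}$ with zero columns and the core with uniform vectors.

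Norms of arrays are Euclidean. The symbol $\lesssim$ hides a factor that depends only on the format and the hyperparameters, including $L$. In statements about a given process, the factor may also depend on that process.

### B. Gibbs Sampling and Mixing Time

A state is $\xi=(k,\phi,\omega,\pi,\lambda,x)$, where $x_t$ is the cell allocated to observation $t$. Let $\Pi$ be its posterior law. The state is recorded just before line 7 of [1, Algorithm 1]. One sweep then redraws the following $M=q+2$ blocks from their full conditionals.

1) $(k,\phi,\omega)$, by lines 7, 2, and 5. Line 5 commutes with lines 3 and 4.
2) $(\pi,\lambda)$, by lines 3 and 4.
3) $\{x_{j,t}\}_{t=1}^T$ for $j=1,\dots,q$ in turn, by line 6.

An event is *label-invariant* if it is unchanged when the $k_j$ classes of any predictor are permuted. The *mixing time* $\tau\ge1$ is the least number of sweeps from which onward, for every initial state, each label-invariant event has probability within $1/4$ of its posterior probability.

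*Remark 1:* As printed, line 7 uses Stirling's approximation. If every category count $n_{j,c}$ is positive, it is the exact update for a prior on $k_j$ that is reweighted by

$$\prod_c \frac{\Gamma(n_{j,c}+k_j/C_j)}{\Gamma(k_j/C_j)\,\Gamma(n_{j,c})\,n_{j,c}^{k_j/C_j}}.$$

These weights are bounded above and below uniformly in the data. All proofs therefore cover both the exact and the printed update, with $\Pi$ read as the stationary law.

Let $\hat\nu(z)$ and $\hat P(y|z)$ be the empirical frequencies, with $\hat P$ uniform at unobserved $z$. The upper bounds hold for arbitrary data. The examples use the following processes.

*Assumption 2:* The responses follow a tensor $P_0$ with positive entries. The predictors fall into three groups, any of which may be empty.

1) The lags $y_{t-1},\dots,y_{t-D}$.
2) Exogenous variables that jointly form a Markov chain with positive transition probabilities, unaffected by the responses.
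3) Spatial variables, each combination of which receives a positive limiting share of the observations.

Each experiment is then an irreducible finite Markov chain. Almost surely, $\hat\nu$ converges to a positive limit that is continuous in $P_0$, and $T\|\hat P-P_0\|^2=O(\log\log T)$ by the law of the iterated logarithm.

### C. Likelihood Deficits

Let $Q$ be the empirical law of $(z_t,x_t,y_t)$, and define

$$\Delta(\eta)=\mathrm{KL}(\hat\nu\hat P\,\|\,\hat\nu P_\eta),\qquad K(\xi)=\mathrm{KL}(Q\,\|\,\hat\nu p_\eta).$$

Up to sign and a constant, $K$ is the free energy of [11]. It is convex in $\eta$, and $K\ge\Delta$ by data processing. If $\hat\nu$ is bounded below, Pinsker's inequality gives

$$\|P_\eta-\hat P\|^2\lesssim\Delta(\eta). \tag{2}$$

The reverse inequality holds when the entries of $P_\eta$ are bounded below.

Put $w_\eta(x)=\prod_t p_\eta(x_t,y_t|z_t)/\hat P(y_t|z_t)$. Then $\sum_xw_\eta(x)=e^{-T\Delta(\eta)}$, and $\Pi=Z^{-1}w_\eta(x)\,\Pi_0$ for a normalizing constant $Z$.

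*Lemma 3:* Let $L\ge N$. The convex set $\mathcal N(\eta)=(1-1/T)\eta+\Theta/T$ contains $\eta$ and has prior mass $\gtrsim T^{-d}$. Every $\eta'\in\mathcal N(\eta)$ satisfies $w_{\eta'}\ge4^{-q-1}w_\eta$.

*Proof:* With positive prior probability, all $k_j=C_j$ and $\phi$ is injective. The factorization then has a density that is bounded below on $\Theta$, since no Dirichlet parameter exceeds one. The set $\mathcal N(\eta)$ is a copy of $\Theta$ scaled by $1/T$. Finally, each of the $T(q+1)$ parameter factors in $w_\eta(x)$ retains at least a fraction $1-1/T$ of its value. □

A run is *started in* $\mathcal N\subset\Theta$ if its parameters are drawn from the prior conditioned on $\eta\in\mathcal N$, and $x$ is then drawn from its posterior conditional. Put $\kappa=C_0N^2$.

*Lemma 4:* The following hold for every $L$ and every $h>0$.

1) $Z\,\Pi(K\ge h)\lesssim T^\kappa e^{-Th}$.
2) As long as $K<h$ initially and after each block, $\eta$ remains in one path component of $\{\Delta<h\}$.
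3) Suppose that $\Delta\le h_0$ on $\mathcal N$. A run started in $\mathcal N$ visits a set $\mathcal B$, initially or after any block of the first $n$ sweeps, with probability at most $(Mn+1)e^{Th_0}Z\,\Pi(\mathcal B)/\Pi_0(\mathcal N)$.

*Proof:* Let $H$ be the conditional entropy of the cell given $(z,y)$ under $Q$. At most $e^{TH}$ allocations have empirical law $Q$, and each has weight $e^{-TK-TH}$. There are at most $(T+1)^\kappa$ possible $Q$, which proves 1).

Each block leaves either $\eta$ or $Q$ unchanged. In the second case, convexity gives $\Delta\le K<h$ on the segment between the old and new factorizations. This proves 2).

The initial law has density at most $Ze^{Th_0}/\Pi_0(\mathcal N)$ with respect to $\Pi$. Every block preserves this bound, so a union bound proves 3). □

## III. Lower Bounds for Binary Variables

This section constructs a tensor with two factorizations, each having about $N/2$ distinct core entries. To pass from one to the other while fitting the data, the sampler must break almost every tie at once.

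*Theorem 5:* Let $C_0=\dots=C_q=2$ with $q\ge3$. Put $m=\lceil\sqrt{N/2}\rceil$, and let $L\ge N/2+m$. There is a positive tensor $P_0$, representable with $N/2+m$ atoms, such that under Assumption 2, almost surely,

$$\liminf_{T\to\infty}\frac{\log\tau}{\log T}\ge\frac N4-\frac m2-q-3. \tag{3}$$

If also $L\le N-7$, then $\liminf_{T\to\infty}T^{-1}\log\tau>0$ almost surely.

*Proof:* Write all categories and classes as $0,1$, and identify a probability vector with its mass at $1$.

*Step 1 (Construction).* Choose algebraically independent numbers $a_1,\dots,a_m,b_1,\dots,b_m$ in $(0.45,0.55)$. Call $v\in\{0,1\}^{q-1}$ *ordinary* if $v\ne\mathbf 0,\mathbf 1$. Assign distinct pairs $(i,l)\in\{1,\dots,m\}^2$ to the $N/2-2$ ordinary points. For real $u$, set

$$f(v,u)=(3-u)a_i+(u-2)b_l,\qquad f(\mathbf 0,u)=0,\qquad f(\mathbf 1,u)=1.$$

Let $P^*(1|v,z_q)=f(v,z_q)$. Its entries at ordinary $v$ lie in $(1/4,3/4)$. Extend $f$ to a multi-affine function on $\mathbb R^q$.

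*Step 2 (The factorizations of $P^*$).* Extend $z_j\mapsto\omega^{(j)}_1(z_j)$ to an affine map of $\mathbb R$. When this map is invertible, denote its inverse by $u_j$. The interval between $u_j(0)$ and $u_j(1)$ then contains $[0,1]$. Define

$$\Phi(\eta)=\max\{u_q(0),u_q(1)\},$$

with $\Phi=0$ if $u_q$ does not exist. This function is label-invariant.

Changing $z_j$ changes $P_\eta(1|z)$ by at most $|\omega^{(j)}_1(1)-\omega^{(j)}_1(0)|$. Since $P^*$ depends on every predictor, all $\omega^{(j)}$ have uniformly bounded inverses when $P_\eta$ is near $P^*$.

Suppose that $P_\eta=P^*$. By (1), $\tilde\lambda_s=f(u_1(s_1),\dots,u_q(s_q))$. Hence $0\le f\le1$ on the whole box with these vertices. Fix $j<q$. Moving outward from the unit cube in direction $j$ makes $f$ negative at $(\mathbf 0,0)$ and greater than one at $(\mathbf 1,0)$. Therefore $\{u_j(0),u_j(1)\}=\{0,1\}$. The core entries are thus the numbers $f(v,u)$ and $f(v,\Phi(\eta))$, for a single $u\le0$.

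*Step 3 (Counting ties).* Suppose also that $\Phi(\eta)=5/2$, and consider the $N-4$ entries with ordinary $v$. The values $f(v,5/2)=(a_i+b_l)/2$ are distinct.

A tie $f(v,u)=f(v',u)$ with $v\ne v'$ forces $i\ne i'$, $l\ne l'$, and

$$\frac{2-u}{3-u}=\frac{a_i-a_{i'}}{b_l-b_{l'}}.$$

By algebraic independence, this ratio determines $\{v,v'\}$. A tie $f(v,u)=f(v',5/2)$ forces $v\ne v'$ and

$$u-2=\frac{(a_{i'}+b_{l'})/2-a_i}{b_l-a_i}.$$

The two linear forms on the right are not proportional, so their ratio determines $v$ and then $v'$. There is thus at most one tie of each kind, and the core has at least $N-6$ distinct entries.

Having at most $N-7$ distinct core entries is a closed condition. By compactness of $\Theta$, there is $\delta>0$ such that

$$\|P_\eta-P^*\|\le\delta,\quad|\Phi(\eta)-5/2|\le\delta\quad\Longrightarrow\quad\tilde\lambda\text{ has at least }N-6\text{ distinct entries}. \tag{4}$$

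Take $\delta$ small enough that the first inequality also gives the bounded inverses of Step 2. Set $P_0=(1-\epsilon)P^*+\epsilon/2$, where $\epsilon>0$ is so small that $\|P_0-P^*\|<\delta/2$.

*Step 4 (Two starting sets).* For $r\in\{2,3\}$, take $\omega^{(j)}=I$ for $j<q$, take $\omega^{(q)}_1(z_q)=z_q/r$, and take the core entries $(1-\epsilon)f(v,rs_q)+\epsilon/2$. This factorization $\eta_r$ represents $P_0$ and has $\Phi(\eta_r)=r$. Since $f(v,2)=a_i$ and $f(v,3)=b_l$, it has at most $N/2+m$ distinct core entries.

Let $\mathcal N_r$ be the ball of radius $T^{-1/2}$ about $\eta_r$. Keeping the tie pattern of $\eta_r$, and using the reverse of (2), gives

$$\Pi_0(\mathcal N_r)\gtrsim T^{-(N/2+m+2q)/2},\qquad \sup_{\mathcal N_r}e^{T\Delta}=T^{o(1)}. \tag{5}$$

*Step 5 (The bottleneck).* Let $h$ be at most a sufficiently small constant, and let $T$ be large. If $K<h$, Pinsker's inequality places $P_\eta$ within $O(\sqrt h)$ of $\hat P$, hence within $\delta$ of $P^*$. It also places $\omega^{(q)}$ within $O(\sqrt h)$ of the conditional law $Q(s_q|z_q)$. Consecutive states share $\eta$ or $Q$, so $\Phi$ changes by less than $\delta$ per block while $K<h$. Consequently, $\Phi$ cannot cross $5/2$ without a visit to

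$$\mathcal B=\{K\ge h\}\cup\mathcal B',\qquad \mathcal B'=\{K<h,\ |\Phi-5/2|\le\delta\}.$$

If $L\le N-7$, then $\mathcal B'$ is empty by (4). For constant $h$, Lemma 4 shows that $Z\,\Pi(\mathcal B)$ is exponentially small.

For general $L$, take $h=(\kappa+N)T^{-1}\log T$, so that $Z\,\Pi(K\ge h)\lesssim T^{-N}$. On $\mathcal B'$, at least $N-6$ atoms are in use. Given $(k,\phi,\omega)$, the bounded inverses confine each of them to an interval of length $O(\sqrt h)$. The atoms are independent and uniform under the prior, and $\sum_xw_\eta(x)\le1$. Hence

$$Z\,\Pi(\mathcal B)\le T^{-(N-6)/2+o(1)}.$$

Apply part 3) of Lemma 4 with (5). In $n$ sweeps, a run started in $\mathcal N_2$ or $\mathcal N_3$ visits $\mathcal B$ with probability at most $nT^{-N/4+m/2+q+3+o(1)}$. If $L\le N-7$, the bound is $ne^{-cT}$ for some $c>0$. While the bound is below $0.1$, the two runs give the event $\{\Phi<5/2\}$ probabilities that differ by at least $0.8$. Thus $\tau>n$. □

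*Remark 6:* The simulation in [1, Sec. V] uses six binary lags, one binary exogenous Markov chain, and $L=100$. Here $N=128$ and $m=8$, so the exponential bound applies for $72\le L\le121$. For every larger $L$, (3) still gives $\tau\ge T^{18-o(1)}$. These statements concern the tensor constructed above. They do not show that the particular runs in [1] failed to converge.

## IV. Mixing Time and the Likelihood Barrier

A factorization is *hard* if every $\omega^{(j)}$ is a permutation matrix. The *barrier* $\Gamma$ of a data set is the infimum of all $\gamma\ge0$ such that every $\eta$ with $\Delta(\eta)<\infty$ is joined to a hard factorization by a path in $\{\Delta\le\Delta(\eta)+\gamma\}$.

The barrier is finite. Indeed, let $\eta_{\mathrm u}$ consist of uniform vectors. On the segment from $\eta$ to $\eta_{\mathrm u}$, the deficit is at most $\max\{\Delta(\eta),\log C_0\}+(q+1)\log2$. At $\eta_{\mathrm u}$, the matrices can be moved without changing $P_\eta$.

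The product $G$ of the symmetric groups on $C_1,\dots,C_q$ symbols acts by relabeling, and $w_{\sigma\eta}(\sigma x)=w_\eta(x)$. Let $\hat\eta$ have core $\hat P$ and identity matrices, so that $\Delta(\hat\eta)=0$. Since $\Delta$ is convex in the core, each hard factorization is joined to some $\sigma\hat\eta$ without increasing $\Delta$.

*Theorem 7:* If $L>N$, then, uniformly over all data sets,

$$T^{-\kappa-d}e^{T\Gamma}\lesssim\tau\lesssim T^{10d}e^{T\Gamma}.$$

### A. Proof of the Lower Bound

It may be assumed that $T\Gamma$ exceeds a large constant. Choose $\eta$ with finite deficit that cannot reach a hard factorization in $\{\Delta\le h\}$, where $h=\Delta(\eta)+\Gamma-1/T$. Let $U$ be the union of the path components of $\{\Delta<h\}$ that contain no hard factorization. This set is invariant under $G$.

By Lemma 3, $\Delta\le\Delta(\eta)+O(1/T)<h$ on both $\mathcal N(\eta)$ and $\mathcal N(\hat\eta)$. The first set lies in $U$, and the second is disjoint from $U$. By Lemma 4, a run started in either set leaves its component within $n$ sweeps with probability $\lesssim nT^{\kappa+d}e^{-T\Gamma}$. Comparing the probabilities of $U$ under the two runs proves the bound. □

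### B. Proof of the Upper Bound

The blocks act on $L^2(\Pi)$ as orthogonal projections $E_1,\dots,E_M$. Put $\mathcal E(f)=\sum_i\|f-E_if\|^2$.

For $\sigma\in G$, let $\sigma^k$ agree with $\sigma$ on predictors with $k_j=C_j$ and be the identity on the others. The action $\xi\mapsto\sigma^k\xi$ preserves $\Pi$. Thus $\mathcal Sf(\xi)=|G|^{-1}\sum_\sigma f(\sigma^k\xi)$ defines an orthogonal projection. Steps 1–3 use a path argument, in the spirit of [7], to prove

$$\operatorname{Var}(\mathcal Sf)\lesssim R\,\mathcal E(f),\qquad R=T^{9d+2}e^{T\Gamma}. \tag{6}$$

*Step 1 (Reduction to functions of $x$).* Write $v=(k,\phi)$ and $\bar f=\mathrm E[f|x,v]$. Given $(x,v)$, the variables $\omega$, $\pi$, and $\lambda$ are independent. Since $\omega$ is part of the first block, $\|f-\bar f\|\le\|f-E_1f\|+\|f-E_2f\|$. In particular, $\mathcal E(\bar f)\lesssim\mathcal E(f)$.

Fix $x$, and let $\mathcal E_x=\mathrm E[(\bar f-E_1\bar f)^2|x]$. Suppose that redrawing some part of the first block, starting from $\Pi(\cdot|x,v)$, produces $v'$ with probability at least $p$. Stationarity and the monotonicity of expected conditional variance give

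$$\Pi(v'|x)\ge p\,\Pi(v|x),\qquad p\,\Pi(v|x)\,(\bar f(x,v)-\bar f(x,v'))^2\le2\mathcal E_x. \tag{7}$$

Two such moves are used. In both, the conditional law of $\pi$ belongs to a fixed finite family, so its moments of bounded order are bounded below.

1) Redraw $k$, $\omega$, and the labels of the cells that contain no observation. The event $k_j=C_j$ has probability $\gtrsim T^{-(C_j-1)}$. Thus, with probability $\gtrsim T^{-d}$, all $k_j$ become $C_j$ and all empty cells receive label 1.
2) Redraw one label $\phi_s$. With probability $T^{-(C_0-1)}$, a given unused atom $\lambda_l$ dominates $1-1/T$ times a maximum likelihood vector of cell $s$. It is then selected with probability at least $\pi_l/4$. So $\phi_s$ moves to any given unused label with probability $\gtrsim T^{-(C_0-1)}$.

Since $L>N$, some label is always unused. After move 1), at most $N$ moves of type 2) make $\phi$ injective. At most $2N$ more turn it into a fixed injective labeling: for each cell, vacate its target label and then move the cell there.

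The product of the probabilities along this route is $\gtrsim T^{-4d}$. If $v^\circ$ is the common endpoint, (7) yields

$$\Pi(v|x)(\bar f(x,v)-\bar f(x,v^\circ))^2\lesssim T^{4d}\mathcal E_x.$$

Sum over the boundedly many $v$ and average over $x$. For $F=\mathrm E[f|x]$, this gives

$$\|f-F\|^2\lesssim T^{4d}\mathcal E(f),\qquad\text{and hence}\qquad\mathcal E(F)\lesssim T^{4d}\mathcal E(f). \tag{8}$$

*Step 2 (Paths in $\Theta$).* Let $g(\eta)$ be the mean of $F$ under the law proportional to $w_\eta$, and put

$$V(\eta)=\min_a\sum_xw_\eta(x)(F(x)-a)^2=e^{-T\Delta(\eta)}\operatorname{Var}_\eta F.$$

Suppose that all entries of $\eta$ are $\gtrsim1/T$. Given $\eta$, the $x_t$ are independent. Each has a density, with respect to a product law on its $q$ coordinates, whose maximum is $O(T)$ times its minimum. Apply the Efron–Stein inequality [12] over $t$, and then over $j$ under that product law. It follows that $\operatorname{Var}_\eta F$ is at most $O(T)$ times the sum of the expected conditional variances in the single variables $x_{j,t}$. Each of these is at most the expected conditional variance in the block that contains $x_{j,t}$, which costs another factor $T$.

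Write $\eta^+=(1-1/T)\eta+\eta_{\mathrm u}/T$. For any $\eta\in\Theta$, the preceding bound holds throughout $\mathcal N(\eta^+)$. Lemma 3 therefore gives

$$V(\eta^+)\lesssim T^d\int_{\mathcal N(\eta^+)}V\,d\Pi_0\lesssim T^{d+2}Z\,\mathcal E(F)=:V^*. \tag{9}$$

Call a path from $\eta$ *admissible* if it lies in $\{\Delta\le\Delta(\eta)+\Gamma+1/T\}$. Take such a path, ending at $\eta'$, and apply the map $(\cdot)^+$ to it. This raises $\Delta$ by at most $O(1/T)$.

Choose a shortest sequence of points of the new path that joins its endpoints in steps of length at most $T^{-2}$. A set of diameter $T^{-2}$ contains at most two of these points, so there are $O(T^{2d})$ of them. Consecutive points have entrywise ratios $1+O(1/T)$, so their weights $w$ agree up to a constant factor. By Jensen's inequality and (9), the squared change of $g$ in one step is $\lesssim e^{T\Delta(\eta)+T\Gamma}V^*$. Adding the steps, and using $w_\eta\lesssim w_{\eta^+}$, gives

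$$\sum_xw_\eta(x)\big(F(x)-g(\eta'^+)\big)^2\lesssim T^{4d}e^{T\Gamma}V^*. \tag{10}$$

*Step 3 (Averaging over labels).* Let $\eta$ have finite deficit and class numbers $k$. It has an admissible path to some $\sigma_0\hat\eta$.

If $k_j<C_j$, some class of predictor $j$ has a zero column. This class can be exchanged with any other along a path on which $P_\eta$ is constant: copy the other core slice, transfer the column, and reset the vacated slice. These exchanges generate all permutations of the classes. Hence $\sigma^k\eta$ has an admissible path through $\sigma\eta$ to $\sigma\sigma_0\hat\eta$.

Apply (10) to this path, substitute $\sigma^kx$ for $x$, and average over $\sigma$. The result is

$$\sum_xw_\eta(x)(\mathcal SF-\bar g)^2\lesssim T^{4d}e^{T\Gamma}V^*,\qquad \bar g=|G|^{-1}\sum_\sigma g((\sigma\hat\eta)^+).$$

The constant $\bar g$ does not depend on $\eta$. Integrating against $\Pi_0/Z$ and using (8) proves (6).

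*Step 4 (Convergence).* A sweep maps a density $f$ to $\mathcal Af$, where $\mathcal A=E_M\cdots E_1$. Put $f_i=E_i\cdots E_1f$ and $f_0=f$. Then $\|f\|^2-\|\mathcal Af\|^2=\sum_i\|f_{i-1}-f_i\|^2$ and $\|f-E_if\|\le\|f-f_i\|$. Thus

$$\mathcal E(f)\le M^2(\|f\|^2-\|\mathcal Af\|^2). \tag{11}$$

From any initial state, the density after the first two blocks is at most $1/\min\Pi(x,v)=e^{O(T)}$, where the minimum is over feasible pairs. Every density satisfies $f\le|G|\mathcal Sf$, so

$$\|f\|^2\le|G|\,(1+\operatorname{Var}\mathcal Sf).$$

By (6) and (11), each sweep reduces $\|f\|^2$ by a fraction $\gtrsim1/R$ while $\|f\|^2>2|G|$. After $O(RT)$ sweeps, therefore, $\|f\|^2\le2|G|$.

It remains to use the Ritt property of products of projections [13], whose proof is short. For a complex unit vector $f$, let $\zeta=\langle\mathcal Af,f\rangle$. Then

$$|1-\zeta|=\Big|\sum_i\langle f_{i-1}-f_i,f-f_i\rangle\Big|\le M(1-\|\mathcal Af\|^2)\le2M(1-|\zeta|),$$

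so $|\zeta^n(1-\zeta)|\le2M/n$. By [14], the norm of a polynomial in $\mathcal A$ is at most $1+\sqrt2$ times the supremum of its modulus over such $\zeta$. Hence $\|\mathcal A^n(I-\mathcal A)\|\le5M/n$.

For a density with $\|f\|^2\le2|G|$, (6) and (11) now give $\operatorname{Var}(\mathcal S\mathcal A^nf)\lesssim R/n$ for all $n\ge1$. The error on a label-invariant event is at most the square root of this variance. Therefore $\tau\lesssim RT\le T^{10d}e^{T\Gamma}$, since $d\ge4$. □

## V. Classification of Formats

Fix a predictor $j$. A slice of a tensor along this predictor is a point of the polytope $\mathcal K_j$, the product of $N/C_j$ probability simplices on $C_0$ symbols. Let $H_j$ be the largest number of nonempty faces of $\mathcal K_j$ of which none contains another. The vertices show that $H_j\ge C_0^{N/C_j}$.

By the product theorem of Harper and of Hsieh and Kleitman [15], $H_j$ is the largest coefficient of $((1+X)^{C_0}-1)^{N/C_j}$. The proof below uses only the definition of $H_j$. Incomparable supports also appear in the rigidity conditions of [9], and the edge-midpoint example below extends the $3\times3$ prime matrix of [10].

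*Theorem 8:* Let $L>N$.

1) If every $j$ has $C_j=2$ or $C_j>H_j$, then $\Gamma=0$ and $\tau\lesssim T^{10d}$ for all data sets.
2) Otherwise, for each design in Assumption 2, there is a nonempty open set of positive tensors $P_0$ for which $\liminf T^{-1}\log\tau>0$ almost surely.
3) Suppose that $q\ge2$ and $3\le C_j<C_0^{N/C_j}$ for some $j$. Then the open set and a constant $c>0$ can be chosen so that the following holds almost surely for all large $T$. With probability at least $c$, a run started from the prior (that is, in $\Theta$) keeps every convex combination of its first $e^{cT}$ sampled tensors at distance at least $c$ from $P_0$.

*Proof:* Fix $j$, and write $r=C_j$, $\mathcal K=\mathcal K_j$, and $W=\omega^{(j)}$.

*Step 1 (Part 1).* Let $B$ have the core slices $b_1,\dots,b_r\in\mathcal K$ as its rows. It suffices to deform $W$ into a permutation matrix while keeping $WB$ fixed. Doing so for each $j$ in turn gives $\Gamma=0$, and Theorem 7 applies.

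Let $r=2$. After relabeling, $\gamma=1-\det W$ lies in $[0,1]$. The matrix $A=W-I$ satisfies $A^2=-\gamma A$. Hence the pair $(I+sA,(I+tA)B)$ has product $WB$ whenever $s+t-\gamma st=1$. The solutions in $[0,1]^2$ form a path from $(1,0)$ to $(0,1)$.

Let $r>H_j$. Then there are indices $i\ne l$ such that $b_l$ lies in the smallest face containing $b_i$. One of two moves applies.

- If $b_i\ne b_l$, push $b_i$ directly away from $b_l$ until it enters a smaller face. The old $b_i$ remains a convex combination of $b_l$ and the moving point, so $W$ can be adjusted continuously. A row at a vertex is never pushed.
- If $b_i=b_l$, transfer column $i$ of $W$ to column $l$, and move $b_i$ to an unoccupied vertex.

Only finitely many pushes can occur in succession, so eventually every vertex is occupied. Now transfer all weight to one row per vertex, and move the other rows to a fixed vertex. The resulting $B$ is unique up to row order. For a given $B$, the matrices $W$ with the required product form a convex set. Thus all pairs with the same product are connected up to relabeling, and $(I,WB)$ is one of them.

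*Step 2 (An isolating set).* Suppose that $3\le r\le H_j$. From now on, let $B$ be the core multiplied by all matrices other than $W$, so that $P_\eta=WB$. Every $B$ with rows in $\mathcal K$ occurs in this way. For $O\subset\Theta$, write $P(O)=\{P_\eta:\eta\in O\}$. The aim is to find a tensor $P^*$ and a relatively open set $O$ such that

$$P^*\in P(O)\setminus P(\partial O),\qquad\text{and no hard factorization of }P^*\text{ lies in }\overline O. \tag{12}$$

Both constructions use the fact that a convex combination lying in a face gives positive weight only to points of that face. Let $n_0=C_0^{N/r}$ be the number of vertices of $\mathcal K$.

*Case A: $q\ge2$ and $r<n_0$.* The polytope has a square face, identified with $[0,1]^2$. Let the first three rows of $B^*$ be $(0,0)$, $(1,0)$, and $(0,1)$. For small $t\ge0$, let the first three rows of $P^t$ be $(\frac12,0)$, $(0,\frac12)$, and $(\frac12+t,\frac12+t)$. Complete both matrices with the same $r-3$ vertices outside the square.

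Suppose that $P^t=WB$ with $\|B-B^*\|\le\rho$, where $\rho$ is small. The first row forces $b_1,b_2$ onto the bottom edge, and the second forces $b_1,b_3$ onto the left edge. No other row of $B$ lies in the square. The third row then forces $t=0$, $b_2=(1,0)$, and $b_3=(0,1)$. The remaining rows are vertices, so $B=B^*$.

Thus $P^*=P^{t}|_{t=0}$ and $O=\{\|B-B^*\|<\rho\}$ satisfy (12). In addition, $P^*$ is a limit of tensors outside $P(\overline O)$.

*Case B: $q=1$ or $r\ge n_0$.* If $r>n_0$, take the rows of $P^*$ in the relative interiors of $r$ incomparable faces. If $r\le n_0$, then either $\mathcal K$ is a simplex or $r=n_0\ge3$. In both situations, some $r$ vertices span at least $r$ edges. Take the midpoints of $r$ such edges as the rows.

In either construction, $P^*=WB$ for some $B$ whose rows are vertices. This $W$ is not a permutation matrix, because some row of $P^*$ is not a vertex.

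On the other hand, if $P^*=WB$ and $W$ is close to $I$, then $B$ is close to $P^*$. By incomparability, no $b_l$ with $l\ne i$ lies in the face chosen for row $i$. Hence $W=I$. For small $\rho$, (12) therefore holds for the set $O$ on which $W$ is farther than $\rho$ from every permutation matrix.

*Step 3 (Part 2).* Choose an open ball $\mathcal U$ about $P^*$ that misses $P(\partial O)$ and whose tensors have no hard factorization in $\overline O$. Mixing a core slightly with uniform vectors gives a positive tensor $P^\dagger\in\mathcal U\cap P(O)$.

Fix any such $P^\dagger$. For small $\epsilon>0$, let $\|P_0-P^\dagger\|<2\epsilon$ and

$$\mathcal N=\{\eta\in O:\|P_\eta-P^\dagger\|<\epsilon\}.$$

This set is open and nonempty, so it has positive prior mass. By (2) and its reverse, there are constants $A_1,A_2>0$, independent of $\epsilon$, such that almost surely for large $T$,

$$\Delta\le A_1\epsilon^2\text{ on }\mathcal N,\qquad \Delta(\eta)<2A_1\epsilon^2\ \Longrightarrow\ \|P_\eta-P^\dagger\|\le A_2\epsilon. \tag{13}$$

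For small $\epsilon$, the last inequality implies $P_\eta\in\mathcal U$. A path from $\mathcal N$ in $\{\Delta<2A_1\epsilon^2\}$ then stays in $O$ and meets no hard factorization. So $\Gamma\ge A_1\epsilon^2$, and Theorem 7 proves part 2).

*Step 4 (Part 3).* In Case A, the positive tensors in $\mathcal U$ form a convex set that meets both the compact set $\mathcal I=P(\overline O)$ and its complement. This convex set therefore contains a boundary point of $\mathcal I$. Choose a tensor $P'\notin\mathcal I$ so close to that point that a nearest point $P^\dagger\in\mathcal I$ to $P'$ is positive and lies in $\mathcal U$. Then $P^\dagger\in P(O)$.

Let $e$ be the unit vector from $P^\dagger$ toward $P'$. Minimality of the distance gives

$$\langle P-P^\dagger,e\rangle\le\frac{\|P-P^\dagger\|^2}{2\|P'-P^\dagger\|}\qquad\text{for all }P\in\mathcal I. \tag{14}$$

Apply Step 3 with this $P^\dagger$ and any $P_0$ within $\epsilon/3$ of $P^\dagger+\epsilon e$. A draw from the prior falls in $\mathcal N$ with probability bounded away from zero. Given this event, Lemma 4 shows that, with probability tending to one, the run remains in $O\cap\{\Delta<2A_1\epsilon^2\}$ for $\exp(A_1\epsilon^2T/2)$ sweeps.

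For small $\epsilon$, (13) and (14) then give $\langle P_\eta-P^\dagger,e\rangle\le\epsilon/3$ for every sample. Hence $\langle P_0-P_\eta,e\rangle\ge\epsilon/3$. This inequality is preserved by convex combinations. □

*Corollary 9:* Let all variables be binary, $q\ge3$, and $L>2^q$. Let $\tau^*(T)$ be the largest mixing time over data sets of length $T$. Then

$$2^{q-2}-\tfrac12\big\lceil2^{(q-1)/2}\big\rceil-q-3\le\liminf_{T\to\infty}\frac{\log\tau^*(T)}{\log T}\le\limsup_{T\to\infty}\frac{\log\tau^*(T)}{\log T}\le10(2^q+2q).$$

*Proof:* Combine Theorem 5 with part 1) of Theorem 8. □

*Remark 10:* For $L>N$, part 2) of Theorem 8 covers every model with a nonbinary response and at least one lag. Part 3) covers every format with two nonbinary predictors, since the smaller one has $C_j\le N/C_j$. With a binary response, two lags, and one covariate, $H_j=32$ for the covariate. Worst-case mixing is then exponential for 3 to 32 covariate categories, and polynomial for 2 or at least 33.

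*Remark 11:* The posterior itself is consistent in part 3). Lemma 3 gives $Z\gtrsim T^{-d}$, so $\Pi(\Delta\ge h)\lesssim T^de^{-Th}$. The error lies in the Monte Carlo average [1, eq. (20)] on which the sequential classifier is built.

## VI. Conclusion and Future Work

The large-sample guarantee of [1] cannot in general be strengthened to a polynomial-time guarantee for its sampler. For $L>N$, Theorem 8 identifies exactly the formats in which mixing is polynomial for all data. Even for binary variables, ties in the core make the degree proportional to the size of the full table, and a truncation that contains the true model can make the mixing time exponential.

The following questions remain open.

1) The sharp constant multiplying $2^q$ in Corollary 9.
2) The classification of all formats when $L\le N$.
3) Whether split–merge moves that also update $\omega$ can remove the bottleneck of Theorem 5.
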